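# A Short Proof of a Corrected Error Bound for Neural Entropic Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural entropic multimarginal optimal transport (NEMOT), introduced by Tsur, Goldfeld, Greenewald and Permuter, estimates the entropic transport cost among $k$ distributions from $n$ samples using ReLU networks with $m$ neurons. Their main theorem bounds the error by $m^{-1/2}+n^{-1/2}$ times a polynomial in $k$ and $1/\epsilon$. We give a short proof of this rate for the same estimator and network class. It rests on the inequality $e^t\ge1+t$ and a sampling bound for a single neuron, and needs no chaining, covering numbers or external approximation theorem. The proof also shows that the theorem is false as printed. Its hypotheses need two repairs, and the coefficient of $n^{-1/2}$ lacks a term that can be exponential in $k/\epsilon$. We prove the corrected theorem and justify each correction by a counterexample. For the U-statistic form of NEMOT the extra term is absent, and we obtain the printed bound with equal or better exponents.

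## 1 Introduction

Multimarginal optimal transport looks for the cheapest joint law with prescribed marginals $\mu^k=(\mu_1,\dots,\mu_k)$. Given a cost $c$ and a parameter $\epsilon>0$, its entropic version (EMOT) is

$$
\mathsf{MOT}(\mu^k)=\inf_{\pi\in\Pi(\mu^k)}\int c\,d\pi+\epsilon\,\mathsf D_{\mathsf{KL}}\big(\pi\,\|\otimes_{i=1}^k\mu_i\big),
\tag{1}
$$

where $\Pi(\mu^k)$ is the set of couplings. Solving (1) for empirical marginals involves $n^k$ tuples. NEMOT [1] instead maximizes a dual objective, averaged over only $n$ tuples, over neural networks.

The main result of [1], Theorem 3.1 there, concerns marginals on $[-1,1]^d$ and costs that are sums of $C^1$ pairwise terms along a graph $\mathcal G_c$. For networks with parameter radius $a=C_d(1+\epsilon^{-(\lfloor d/2\rfloor+3)})$, it asserts that

$$
\mathbb E\big|\widehat{\mathsf{MOT}}-\mathsf{MOT}(\mu^k)\big|\lesssim_d\big(1+\epsilon^{-(\lfloor d/2\rfloor+1)}\big)\,k^{p(\mathcal G_c)}\big(m^{-1/2}+n^{-1/2}\big),
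\tag{2}
$$

with $p=1$ for graphs of bounded degree and $p=d+6$ for dense graphs. (The printed formula for $a$ has an unmatched parenthesis. Our counterexample covers both readings.)

### 1.1 Contributions

We trap the neural objective between its value at the true potentials, less an approximation error, and its tangent plane there. The tangent plane is linear in the network, so the supremum over networks reduces to a supremum over one neuron. The same one-neuron bound, with inputs and weights exchanged, controls the approximation error. No uniform deviation bound for exponentiated networks is needed. Besides textbook analysis, we use only EMOT duality and the symmetrization and contraction inequalities.

We do not prove (2) verbatim, because it is false. Three changes are needed (Proposition 3.2).

1. The cost must be smoother than $C^1$. We assume $\lfloor d/2\rfloor+3$ derivatives, which is the number that the proof in [1] uses.
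2. The radius $a$ must grow with the degree of $\mathcal G_c$.
3. The coefficient of $n^{-1/2}$ must account for the $\chi^2$-divergence of the optimal plan from the product measure.

Theorem 3.1(a) is the theorem of [1] with these changes. Theorem 3.1(b) shows that the third change is unnecessary for the U-statistic form of NEMOT, which is also defined in [1].

### 1.2 Related Work

The only earlier argument for (2) that we know is the one in [1], which extends the two-marginal analysis of Wang and Goldfeld [2]. It applies the multivariate Faà di Bruno formula twice, invokes an approximation theorem from [3], and bounds entropy integrals by covering and bracketing numbers. The missing factor is lost in the proof of Lemma A.3 of [1], where the entropy of the networks is used in place of the entropy of their exponentials.

Several of our ingredients come from work on plug-in estimators. Derivative bounds for entropic potentials go back to Genevay et al. [4]. Replacing one marginal at a time is the argument of Mena and Niles-Weed [5]. Using concavity of the empirical dual at the population potentials is due to Rigollet and Stromme [6] and to Stromme [7], whose bound also features the $L^2$ norm of the optimal density. This is the closest precedent for our upper estimate. Li and Chen [8] develop the concavity method for the multimarginal plug-in estimator.

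Writing a function as an average of neurons through its Fourier transform, and then sampling that average, is the method of Maurey and Barron [9]. The ReLU form appears in Klusowski and Barron [10]. Bounding the complexity of such averages by contraction is standard; see Bach [11]. The covariance formula for the Hessian of a potential is also known [12]. Finally, our main counterexample is a transport instance of the exponential variance seen in neural estimators of mutual information [13, 14].

## 2 Background

**Entropic multimarginal optimal transport.** All marginals live on $\mathcal X=[-1,1]^d$, and $c$ is continuous. We write $Qg=\int g\,dQ$ and $P=\otimes_i\mu_i$. The symbol $\lesssim_d$ hides a constant depending only on $d$. For a probability measure $Q$ on $\mathcal X^k$ and a direct sum $F(x_1,\dots,x_k)=\sum_i f_i(x_i)$, written $F=\bigoplus_i f_i$, set

$$
\Gamma_Q(F)=Q\big[F-\epsilon e^{(F-c)/\epsilon}\big]+\epsilon .
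$$

We use the standard duality theorem [15, 16]. It states that $\mathsf{MOT}(\mu^k)=\max_F\Gamma_P(F)$ over bounded measurable $f_i$, and that a maximizer $\Phi=\bigoplus_i\varphi_i$ satisfies

$$
\varphi_i(x_i)=-\epsilon\log\int\exp\Big(\frac{\sum_{j\ne i}\varphi_j(x_j)-c(x_1,\dots,x_k)}{\epsilon}\Big)\prod_{j\ne i}d\mu_j(x_j)
\tag{3}
$$

for $\mu_i$-almost every $x_i$. The optimal plan has $P$-density $\rho=e^{(\Phi-c)/\epsilon}$, and it is the only coupling with a density of this form.

We define $\varphi_i$ by (3) wherever the cost is defined, which changes it only on a $\mu_i$-null set. Then

$$
\int\rho\,\prod_{j\ne i}d\mu_j=1\qquad\text{for every $i$ and every }x_i .
\tag{4}
$$

In particular $P\Phi=\mathsf{MOT}(\mu^k)$. Adding constants that sum to zero, we normalize $\mu_i\varphi_i=\mathsf{MOT}(\mu^k)/k$. We also put

$$
\chi=\|\rho-1\|_{L^2(P)} .
$$

**Graphical representation of the cost.** Let $c=\sum_{(i,j)\in\mathcal E}\tilde c(x_i,x_j)$, where $\mathcal E$ is the edge set of $\mathcal G_c$. The degree $\deg(\mathcal G_c)$ is the largest number of terms containing any one variable. Put $s=\lfloor d/2\rfloor+3$ and assume $0\ne\tilde c\in C^s([-2,2]^{2d})$. Let $\|\tilde c\|_{C^s}$ be the largest sup norm of its derivatives of orders $0,\dots,s$. With $L=\deg(\mathcal G_c)\|\tilde c\|_{C^s}$, the only bounds we need are

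$$
|c|\le kL,\qquad |D^\alpha_{x_i}c|\le L\quad(1\le|\alpha|\le s).
\tag{5}
$$

## 3 Neural Estimation of Entropic MOT

As in [1], let $\mathcal F^m(a)$ be the class of networks

$$
f(x)=\sum_{j=1}^m\beta_j(\langle w_j,x\rangle+b_j)_++\langle w_0,x\rangle+b_0
$$

with $\|w_j\|_1\vee|b_j|\le1$ and $|\beta_j|\le a/(2m)$ for $j\ge1$, and $\|w_0\|_1\vee|b_0|\le a$. Define

$$
\mathsf N(Q)=\sup_{f_1,\dots,f_k\in\mathcal F^m(a)}\Gamma_Q\Big(\bigoplus_i f_i\Big).
$$

Let $P_n$ be the empirical measure of $n$ independent $k$-tuples drawn from $P$, and let $\hat\mu_1,\dots,\hat\mu_k$ be its marginals. The NEMOT estimator and its U-statistic form [1, Remark 3.3 and Appendix C] are

$$
\widehat{\mathsf{MOT}}=\mathsf N(P_n),\qquad \widehat{\mathsf{MOT}}_{\mathsf U}=\mathsf N(\otimes_i\hat\mu_i).
$$

### 3.1 Performance Guarantees

**Theorem 3.1 (NEMOT error bound).** *Let $B=L\,(1\vee L/\epsilon)^{(d+1)/2}$. There is a constant $C$ depending only on $d$ such that the following hold for all marginals on $\mathcal X$, all $\epsilon>0$, all $m,n\ge1$ and all $a\ge CB$.*

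*(a) We have $\chi\le e^{2dkL/\epsilon}$ and*

$$
\mathbb E\big|\widehat{\mathsf{MOT}}-\mathsf{MOT}(\mu^k)\big|\lesssim_d kB\big(m^{-1/2}+n^{-1/2}\big)+(ka+\epsilon)\,\chi\,n^{-1/2}.
$$

*(b) For the U-statistic form,*

$$
\mathbb E\big|\widehat{\mathsf{MOT}}_{\mathsf U}-\mathsf{MOT}(\mu^k)\big|\lesssim_d kB\big(m^{-1/2}+n^{-1/2}\big).
$$

To compare with (2), which suppresses the size of the cost, suppose $\|\tilde c\|_{C^s}\lesssim_d1$, as for the quadratic cost. Then

$$
kB\lesssim_d k\,\deg(\mathcal G_c)^{(d+3)/2}\big(1+\epsilon^{-(d+1)/2}\big).
$$

The exponent of $1/\epsilon$ satisfies $(d+1)/2\le\lfloor d/2\rfloor+1$. The power of $k$ is $1$ for bounded degree, and is at most $(d+5)/2<d+6$ in general. The radius prescribed in [1] is admissible for bounded degree, and is admissible in general after multiplication by $\deg(\mathcal G_c)^{(d+3)/2}$.

Thus (b) gives the bound (2) in full for $\widehat{\mathsf{MOT}}_{\mathsf U}$, and (a) gives it for $\widehat{\mathsf{MOT}}$ with one added term. For fixed $c$, $\epsilon$ and $a$, both estimators have error $O(m^{-1/2}+n^{-1/2})$ uniformly over the marginals. Theorem 3.1 is proved in Appendices A.1–A.3.

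### 3.2 Necessity of the Corrections

**Proposition 3.2 (Counterexamples).**

*(i) Let $d\ge1$, $k\ge3$, $\epsilon>0$ and $c=\sum_{i<k}\|x_i-x_{i+1}\|^2$. There are two-point marginals such that, for every $a\ge3$ and every sequence of widths $m=m_n$,*

$$
\liminf_{n\to\infty}\sqrt n\;\mathbb E\big|\widehat{\mathsf{MOT}}-\mathsf{MOT}(\mu^k)\big|\ge\frac{\epsilon\chi}{\sqrt{2\pi}},
\qquad
1+\chi^2\ge\frac14\Big(\frac{e^{2/\epsilon}}8\Big)^{k-2}.
$$

*(ii) Let $\tilde c\equiv1$ on the complete graph, and fix $a$ and $\epsilon$. For large $k$, neither estimator is consistent as $m,n\to\infty$.*

*(iii) For $d=1$ and $k=2$, there are marginals and a $C^1$ cost for which neither estimator is consistent, whatever the fixed values of $a$ and $\epsilon$.*

Take $k=3$ and $m=n$ in (i), and let $\epsilon\to0$. The coefficient of $n^{-1/2}$ must then grow at least like $\epsilon e^{1/\epsilon}$, which contradicts (2). The prescribed radius exceeds $3$ for small $\epsilon$. If its exponent is instead read as $-\lfloor d/2\rfloor+3$, the same is true for $d\ge8$. Fixing a small $\epsilon$ and letting $k\to\infty$ rules out polynomial dependence on $k$ as well. The proposition is proved in Appendix A.4 and is not used in the proof of Theorem 3.1.

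## 4 Conclusion

The parametric rate of NEMOT follows from a tangent inequality and a bound for one neuron, once the potentials are written as averages of neurons. Averaging the dual objective over $n$ tuples can cost a factor exponential in $k/\epsilon$, whereas averaging over all $n^k$ tuples gives polynomial constants. Like [1], we assume that the neural objective is maximized exactly. We have not treated the plan estimate or the Gromov–Wasserstein extension of [1].

## A Proofs

### A.1 Proof of Theorem 3.1

Let $\mathcal M(A)$ be the set of functions on $\mathcal X$ of the form

$$
h(x)=\int(\langle w,x\rangle+b)_+\,d\sigma(w,b),
$$

where $\sigma$ is a signed measure on $\{\|w\|_1\vee|b|\le1\}$ with total variation $\|\sigma\|\le A$. Such functions satisfy $|h|\le2A$. Since $1=(0+1)_+$ and $t=t_+-(-t)_+$, we have $\mathcal F^m(a)\subset\mathcal M(7a/2)$. Put $\kappa=4(d+1)$. We use two lemmas, proved in A.2 and A.3.

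**Lemma A.1 (Sampling).**

*(i) If $(\xi,Y),(\xi_1,Y_1),\dots,(\xi_n,Y_n)$ are i.i.d. in $\mathbb R\times\mathcal X$ and $\xi\in L^2$, then*

$$
\mathbb E\sup_{h\in\mathcal M(A)}\Big|\frac1n\sum_{j}\xi_jh(Y_j)-\mathbb E[\xi h(Y)]\Big|\le\kappa A\|\xi\|_{L^2}\,n^{-1/2}.
$$

*(ii) If $h\in\mathcal M(A)$ and $a\ge\kappa A$, then some $f\in\mathcal F^m(a)$ satisfies $0\le h-f\le2\kappa Am^{-1/2}$ on $\mathcal X$.*

**Lemma A.2 (Potentials are averages of neurons).** *There is a constant $C_d$ such that, for any marginals on $\mathcal X$, every $\varphi_i$ lies in $\mathcal M(C_dB)$.*

Set $A=C_dB$, $C=\kappa C_d$ and $\delta=2\kappa kAm^{-1/2}$. We claim that every probability measure $Q$ on $\mathcal X^k$ satisfies

$$
-\delta\;\le\;\mathsf N(Q)-\Gamma_Q(\Phi)\;\le\;\sum_{i=1}^k\sup_{h\in\mathcal M(4a)}Q\big[(1-\rho)\,h(x_i)\big].
\tag{6}
$$

The two lemmas give a direct sum of networks $F$ with $\Phi-\delta\le F\le\Phi$. Replacing $\Phi$ by $F$ lowers the linear term of $\Gamma_Q$ by at most $\delta$, and can only shrink the exponential that is subtracted. This proves the left inequality.

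For the right inequality, let $F$ be any direct sum of networks. From $e^t\ge1+t$,

$$
\epsilon e^{(F-c)/\epsilon}=\epsilon\rho\,e^{(F-\Phi)/\epsilon}\ge\epsilon\rho+\rho\,(F-\Phi).
$$

Hence $\Gamma_Q(F)-\Gamma_Q(\Phi)\le Q[(1-\rho)(F-\Phi)]$. Each $f_i-\varphi_i$ lies in $\mathcal M(4a)$, so (6) follows.

**Part (a).** Take $Q=P_n$. By (4), $P[(1-\rho)h(x_i)]=0$ for every bounded $h$. Lemma A.1(i) with $\xi=1-\rho$ therefore bounds the expected right side of (6) by $4\kappa ka\chi n^{-1/2}$.

The same orthogonality shows that $\Phi$ and $\rho$ are uncorrelated under $P$. Thus

$$
\Gamma_{P_n}(\Phi)-\mathsf{MOT}(\mu^k)=(P_n-P)(\Phi-\epsilon\rho),\qquad
\operatorname{Var}_P(\Phi-\epsilon\rho)=\operatorname{Var}_P\Phi+\epsilon^2\chi^2 .
\tag{7}
$$

Since $|\Phi|\le2kA$, we conclude that

$$
\mathbb E\big|\widehat{\mathsf{MOT}}-\mathsf{MOT}(\mu^k)\big|\le\delta+\frac{2kA+\epsilon\chi+4\kappa ka\chi}{\sqrt n}.
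$$

To bound $\chi$, note from (3) and (5) that $\Phi$ and $c$ are $L$-Lipschitz in each of the $dk$ scalar coordinates. So $\log\rho$ oscillates by at most $4dkL/\epsilon$ on $\mathcal X^k$. As $P\rho=1$, this gives $1+\chi^2=P\rho^2\le\max\rho\le e^{4dkL/\epsilon}$.

**Part (b).** Apply (6) with the potentials of the empirical marginals $\hat\mu^k$ and with $Q=\otimes_i\hat\mu_i$. The right side vanishes by (4), so

$$
\big|\widehat{\mathsf{MOT}}_{\mathsf U}-\mathsf{MOT}(\hat\mu^k)\big|\le\delta .
$$

Next, following [5], let two tuples of marginals $\nu^k$ and $\tilde\nu^k$ differ only in position $i$, and let $\Psi=\bigoplus_j\psi_j$ be the potentials of $\nu^k$. Because (4) holds for every $x_i$,

$$
\mathsf{MOT}(\tilde\nu^k)\ge\Gamma_{\otimes_j\tilde\nu_j}(\Psi)=\mathsf{MOT}(\nu^k)+(\tilde\nu_i-\nu_i)\psi_i .
$$

By symmetry and Lemma A.2, the two costs differ by at most $\sup_{h\in\mathcal M(A)}|(\tilde\nu_i-\nu_i)h|$. Replace $\mu_i$ by $\hat\mu_i$ one index at a time and apply Lemma A.1(i) with $\xi=1$. This gives $\mathbb E|\mathsf{MOT}(\hat\mu^k)-\mathsf{MOT}(\mu^k)|\le\kappa kAn^{-1/2}$, and (b) follows. $\square$

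### A.2 Proof of Lemma A.1

Let $\eta_j$ be independent uniform signs. We use two standard inequalities [17, Lemma 6.3 and Theorem 4.12].

- *Symmetrization.* For i.i.d. $Z_j$ and a separable class of functions $g$ with an integrable envelope, $\mathbb E\sup_g|\sum_j(g(Z_j)-\mathbb Eg(Z_j))|\le2\,\mathbb E\sup_g|\sum_j\eta_jg(Z_j)|$.
- *Contraction.* For bounded $T\subset\mathbb R^N$ and $1$-Lipschitz maps $\ell_j$ with $\ell_j(0)=0$, $\mathbb E\sup_{t\in T}|\sum_j\eta_j\ell_j(t_j)|\le2\,\mathbb E\sup_{t\in T}|\sum_j\eta_jt_j|$.

Let $(\xi,U),(\xi_1,U_1),\dots,(\xi_N,U_N)$ be i.i.d. in $\mathbb R\times[-1,1]^{d+1}$. Symmetrize, and then contract conditionally on the sample with $t_j=|\xi_j|\langle v,U_j\rangle$ and $\ell_j(t)=\operatorname{sgn}(\xi_j)\,t_+$. We obtain

$$
\mathbb E\sup_{\|v\|_\infty\le1}\Big|\frac1N\sum_j\xi_j\langle v,U_j\rangle_+-\mathbb E\big[\xi\langle v,U\rangle_+\big]\Big|
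\le\frac4N\,\mathbb E\Big\|\sum_j\eta_j|\xi_j|U_j\Big\|_1
\le\frac{\kappa\|\xi\|_{L^2}}{\sqrt N}.
\tag{8}
$$

The last step holds because each of the $d+1$ coordinates of the sum has second moment at most $N\,\mathbb E\xi^2$.

For (i), take $N=n$, $U=(Y,1)$ and $v=(w,b)$. Integrating against $\sigma$ shows that the supremum over $\mathcal M(A)$ is at most $A$ times the supremum in (8).

For (ii), we may assume $\sigma\ne0$. Take $N=m$ and $v=(x,1)$, draw $U=(w,b)$ from $|\sigma|/\|\sigma\|$, and put $\xi=\|\sigma\|\frac{d\sigma}{d|\sigma|}(U)$. Then $|\xi|\le A$ and $\mathbb E[\xi\langle v,U\rangle_+]=h(x)$. By (8), some realization of $\frac1m\sum_j\xi_j(\langle w_j,x\rangle+b_j)_+$ is uniformly within $\kappa Am^{-1/2}$ of $h$. Subtract $\kappa Am^{-1/2}$ from it to obtain $f$. Its outer weights are at most $A/m\le a/(2m)$ in absolute value, and $|b_0|\le a$. $\square$

### A.3 Proof of Lemma A.2

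Dividing $c$, $\epsilon$ and the potentials by $L$, we may assume $L=1$. Put $\lambda=1\vee\epsilon^{-1}$, $K=[-2,2]^d$ and $h=\varphi_i$. All derivatives are taken in $x=x_i\in K$, and all implicit constants depend only on $d$.

**Derivatives.** Write $[g]=\int g\,\rho\prod_{j\ne i}d\mu_j$. By (4), this is an expectation for each $x$. Differentiation under the integral gives

$$
\partial_lh=[\partial_lc],\qquad
\partial_l[g]=[\partial_lg]+\epsilon^{-1}\big([g][\partial_lc]-[g\,\partial_lc]\big).
\tag{9}
$$

Thus $|\partial_lh|\le1$. Also $|\mu_ih|=|\mathsf{MOT}(\mu^k)|/k\le1$ by (1) and (5), so $|h|\lesssim1$ on $K$.

Let $V=[\|\nabla c-\nabla h\|^2]\lesssim1$. By (9), $V=\epsilon([\Delta c]-\Delta h)$. The divergence theorem gives $|\int_K\Delta h|\lesssim1$, and hence $\int_KV\lesssim\min(1,\epsilon)=1/\lambda$.

Now let $2\le r=|\alpha|\le s$. By induction from (9), $D^\alpha h$ is a sum of $O(1)$ terms of the form $\pm\epsilon^{1-q}[\cdots]\cdots[\cdots]$. The brackets of such a term contain $q$ factors in total, each a derivative of $c$ of positive order, and these orders sum to $r$. Terms with $q<r$ are $O(\lambda^{r-2})$. Terms with $q=r$ contain only first derivatives.

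To estimate $D^\alpha h$ at a point $x_0$, subtract $\langle\nabla h(x_0),x\rangle$ from both $c$ and $h$ before expanding. This preserves $\rho$, $V$, $D^\alpha h$ and (9), and the derivatives of $c$ stay bounded by $2$. At $x_0$ we now have $[\|\nabla c\|]\le\sqrt V$, so each term with $q=r$ is $O(\lambda^{r-1}\sqrt V)$. Therefore $|D^\alpha h|\lesssim\lambda^{r-2}+\lambda^{r-1}\sqrt V$ throughout $K$, and

$$
\|D^\alpha h\|_{L^2(K)}\lesssim\lambda^{r-3/2}.
$$

**Fourier transform.** Let $g$ be $h$ multiplied by a fixed smooth cutoff that equals $1$ on $\mathcal X$ and is supported in the interior of $K$. The product rule and Plancherel's theorem give $\|(1+\|\omega\|)^r\hat g\|_{L^2}\lesssim\lambda^{r-3/2}$ for $2\le r\le s$. Apply Cauchy–Schwarz with $r=2$ on $\{\|\omega\|\le\lambda\}$ and with $r=s>d/2+2$ on its complement:

$$
\int(1+\|\omega\|)^2|\hat g(\omega)|\,d\omega\lesssim\lambda^{1/2}\lambda^{d/2}+\lambda^{s-3/2}\lambda^{d/2+2-s}=2\lambda^{(d+1)/2}.
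\tag{10}
$$

**Neurons.** With a suitable normalization of $\hat g$, Fourier inversion gives

$$
h(x)=\int\cos(\langle\omega,x\rangle+\theta_\omega)\,|\hat g(\omega)|\,d\omega\qquad(x\in\mathcal X),
$$

where $\theta_\omega$ is the phase of $\hat g(\omega)$. For $\omega\ne0$, put $\tau=\|\omega\|_1$, $z=\langle\omega/\tau,x\rangle\in[-1,1]$ and $u(z)=\cos(\tau z+\theta_\omega)$. Taylor's formula

$$
u(z)=u(-1)+u'(-1)(z+1)_++\int_{-1}^1u''(t)(z-t)_+\,dt
$$

exhibits this cosine as an element of $\mathcal M(1+\tau+2\tau^2)$. Integrating over $\omega$ and using (10) yields $h\in\mathcal M(C_d\lambda^{(d+1)/2})$. $\square$

### A.4 Proof of Proposition 3.2

**(i)** Identify $\{0,1\}$ with $\{0,e_1\}\subset\mathcal X$, and let $q=(3+e^{2/\epsilon})^{-1}$. On $\{0,1\}^2$ define

$$
\gamma(x,y)=q\exp\Big(\frac{2-x-y-(x-y)^2}{\epsilon}\Big).
$$

This probability measure gives mass $q$ to each pair other than $(0,0)$, so both of its marginals are Bernoulli$(2q)$. Take every $\mu_i$ to be this law.

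Let $\pi$ be the law of the stationary Markov chain of length $k$ whose consecutive pairs have law $\gamma$. It is a coupling whose $P$-density has the form $e^{(\Phi-c)/\epsilon}$, so it is the optimal plan. Since $\pi(1,\dots,1)=2q\cdot2^{1-k}$,

$$
1+\chi^2\ge\frac{\pi(1,\dots,1)^2}{(2q)^k}=\frac14(8q)^{2-k}\ge\frac14\Big(\frac{e^{2/\epsilon}}8\Big)^{k-2}.
$$

Changing one variable changes $c$ by at most $2$ on $\{0,1\}^k$, so (3) gives $|\varphi_i(1)-\varphi_i(0)|\le2$. Also $\mu_i\varphi_i\in[0,1]$, so $|\varphi_i(0)|\le3$. Hence $\varphi_i$ agrees on $\{0,1\}$ with an affine member of $\mathcal F^m(a)$, for every $m$ and every $a\ge3$. It follows that

$$
\widehat{\mathsf{MOT}}-\mathsf{MOT}(\mu^k)\ge(P_n-P)(\Phi-\epsilon\rho).
$$

By (7) and the central limit theorem, $\sqrt n$ times the right side converges in law to a centered Gaussian with variance at least $\epsilon^2\chi^2$. Taking positive parts and applying Fatou's lemma proves the claim.

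**(ii)** Here $\mathsf{MOT}(\mu^k)=|\mathcal E|\ge k(k-1)/2$. Every network is bounded by $3a$ on $\mathcal X$, so both estimators are at most $3ka+\epsilon$.

**(iii)** Take uniform marginals on $[-1,1]$ and $c(x,y)=g(x)+g(y)$, where $g\ge0$ is $C^1$ and $g'$ has unbounded variation, for example $g'(t)=t\sin(1/t)$. Then $\Phi=c$.

Let $\mathcal H$ be the set of differences of two convex functions on $[-1,1]$, each $2a$-Lipschitz and bounded by $3a$. It contains $\mathcal F^m(a)$ for every $m$, and it is compact in the sup norm by the Arzelà–Ascoli theorem. Its members have derivatives of bounded variation, so none differs from $g$ by a constant. Consequently the continuous functional

$$
\mathsf{MOT}(\mu^2)-\Gamma_P(F)=\epsilon\,P[e^u-1-u],\qquad u=(F-c)/\epsilon,
$$

has a positive minimum $\gamma_0$ over $F\in\mathcal H\oplus\mathcal H$.

Almost surely, $P_n$ and $\hat\mu_1\otimes\hat\mu_2$ converge weakly to $P$, and weak convergence is uniform over compact sets of continuous functions. So for any sequence of widths, both estimators have limit superior at most $\mathsf{MOT}(\mu^2)-\gamma_0$ almost surely. $\square$
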